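# On the price of monotonicity in the estimation of a variance function from growth curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

An increasing variance function with values in $[1,2]$ is estimated from $n$ independent, identically distributed curves, each observed at $N$ equidistant points. The dependence within a curve is unknown and arbitrary, and the standardized errors have bounded moments of order $q\in[4,\infty]$. Over all estimates, the minimax pointwise mean squared error is of order $1/n$. We show that over all increasing estimates it is of exact order
$$\frac1n+\min\Big\{1,\frac{\log\log (16N)}{n}\Big\}^{2-4/q}.$$
If the variance function has a bounded second derivative and $N\ge n^{1/4}$, the order is $(\log\log n)/n$ for $q=4$ and $1/n$ for $q>4$. For $q=4$ this loss disappears precisely when the slope is bounded below by a multiple of $n^{-1/4}$. Under a fourth moment condition, therefore, no monotone estimate is uniformly first order equivalent to the unconstrained estimate in this model.

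AMS Subject Classification: 62G05, 62C20

Keywords and phrases: variance function, growth curves, monotonicity, minimax lower bound, pointwise risk, order restricted inference

## 1 Introduction

When a variance function is known to be increasing, it is natural to report an increasing estimate, and one hopes to lose no accuracy by doing so. Dette and Pilz (2004) justified this hope for nonparametric regression with independent errors having four moments. They applied the smoothed rearrangement of Dette, Neumeyer and Pilz (2006) to a kernel estimate of the variance. For a fixed, twice continuously differentiable variance function $s$, they showed that the monotone and the unconstrained estimate are first order equivalent at every interior point with $s'(t)>0$. They also indicated extensions to other models, and named growth curves as a typical application.

Later work supports the view that monotonicity is harmless. Rearrangement and isotonic regression never increase the $L^p$-distance to a monotone target [see Chernozhukov, Fernández-Val and Galichon (2009), and Yang and Barber (2019) for isotonic regression in other norms]. Westling, van der Laan and Carone (2020) proved first order equivalence for general preliminary estimates, assuming equicontinuity and upper and lower bounds on the slope. Dette, Kroll and Volgushev (2026) studied rearrangements when the target is flat. Less is known about the risk at a single point. Lee (1981) showed that isotonic regression improves the mean squared error of every coordinate for independent normal observations, while Hwang and Peddada (1994) found that dominance can fail for ordered scale parameters. These results concern particular procedures. They do not say what the best monotone estimate can achieve.

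In the present paper we answer this question, up to constants, for the growth curve version of the model of Dette and Pilz, with arbitrary dependence within curves. Requiring the estimate to satisfy a correct shape constraint can make the minimax rate slower. The lower bound applies to every increasing estimate computed from the full data. It holds although the mean is known and the errors are symmetric and uncorrelated. For smooth variance functions the loss occurs with four moments, the number assumed by Dette and Pilz, and with no higher moment condition. We also determine how large the slope must be to prevent it. There is no conflict with their theorems, which concern independent errors and a fixed function. Our results show how far their conclusion can be extended when dependence is admitted and uniformity is required.

Several tools have earlier sources. The dyadic sets in Section 2 are familiar from work on monotonicity in computer science [see Saks and Seshadhri (2010), Bhattacharyya et al. (2012)]. The example combines rare large observations, as in lower bounds for mean estimation [see Devroye et al. (2016)], with the comparison of integers by their first differing digit, as in communication complexity [see Miltersen et al. (1998)]. The screening step in the upper bound resembles the probabilistic bisection of Horstein (1963), with a Hilbert transform in place of the log-likelihood.

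Section 2 introduces the model and two monotonizing devices. The main results are stated in Section 3, and the example behind the lower bounds is given in Section 4. The remaining proofs are in Section 5.

## 2 Preliminaries: monotonizing with pointwise error control

We observe
$$Y_{kj}=m(x_j)+\sqrt{s(x_j)}\,\varepsilon_{kj},\qquad k=1,\dots,n,\quad j=1,\dots,N, \tag{2.1}$$
where $n\ge2$ and $x_j=j/N$. The function $m$ is arbitrary, and $s:[0,1]\to[1,2]$ is increasing (always in the weak sense). The vectors $(\varepsilon_{k1},\dots,\varepsilon_{kN})$ are independent and identically distributed, with
$$E[\varepsilon_{kj}]=0,\qquad E[\varepsilon_{kj}^2]=1,\qquad \|\varepsilon_{kj}\|_q\le\kappa . \tag{2.2}$$
Here $q\in[4,\infty]$ and $\kappa>1$ are fixed, and $\|\cdot\|_q$ is the $L^q$-norm. Let $\mathcal P$ be the class of all such distributions. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $q$ and $\kappa$. We put
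$$p=q/2,\qquad \lambda(x)=\log\log(16x),$$
so that $\lambda(x)\ge1$ for $x\ge1$.

The minimax pointwise risk is
$$R(\mathcal P)=\inf_{\tilde s}\ \sup_{P\in\mathcal P}\ \max_{1\le j\le N}E_P\big[(\tilde s(x_j)-s(x_j))^2\big]. \tag{2.3}$$
We write $R_I(\mathcal P)$ for the same quantity with the infimum restricted to estimates satisfying $\tilde s(x_1)\le\dots\le\tilde s(x_N)$. In both problems the true function is increasing.

The mean is removed by pseudo residuals in the manner of Rice (1984), taken across curves:
$$\Delta_{kj}=\frac{Y_{2k,j}-Y_{2k-1,j}}{\sqrt2},\qquad \hat s(x_j)=\frac1{\lfloor n/2\rfloor}\sum_{k=1}^{\lfloor n/2\rfloor}\Delta_{kj}^2 . \tag{2.4}$$
Since $E[\Delta_{kj}^2]=s(x_j)$ and $\|\Delta_{kj}^2\|_p\le4\kappa^2$, the unconstrained estimate $\hat s$ has risk at most $C/n$.

We use two ways of turning a vector $y\in\mathbb R^N$ into an increasing one. For the first, start at $i$ and repeatedly subtract from the current number the largest power of two dividing it. Let $\mathcal L(i)$ be the set of numbers in $\{1,\dots,N\}$ that are visited, including $i$. Define $\mathcal R(i)$ in the same way by adding. The power of two at least doubles at every step, so the number reached after $r$ steps has distance at least $2^r-1$ from $i$. In particular, each set has at most $1+\log_2N$ elements. Put
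$$T_i(y)=\max_{i'\le i}\ \min_{j\in\mathcal R(i')}y_j . \tag{2.5}$$

**Lemma 2.1.** *The vector $T(y)$ is increasing. For every increasing $\theta\in\mathbb R^N$,*
$$|T_i(y)-\theta_i|\le\max_{j\in\mathcal L(i)\cup\mathcal R(i)}\big\{|y_j-\theta_j|-|\theta_j-\theta_i|\big\}.$$

The second device is weighted isotonic regression [see Robertson, Wright and Dykstra (1988)]. For a positive probability vector $\mu$ and an interval $Q$ of indices, let $\mathrm{Av}_Q(y)=\sum_{i\in Q}\mu_iy_i/\mu(Q)$. Then
$$T^\mu_j(y)=\max_{u\le j}\ \min_{v\ge j}\mathrm{Av}_{[u,v]}(y)$$
is increasing in $j$. Let $\mathcal Q_j$ be the set of intervals having $j$ as an endpoint, and define the maximal function
$$g^*_\mu(j)=\max_{Q\in\mathcal Q_j}\mathrm{Av}_Q(|g|).$$
Taking $v=j$ for an upper bound and $u=j$ for a lower bound gives, for increasing $\theta$,
$$|T^\mu_j(y)-\theta_j|\le\max_{Q\in\mathcal Q_j}|\mathrm{Av}_Q(y-\theta)|\le(y-\theta)^*_\mu(j). \tag{2.6}$$
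The weights can be chosen to control the right-hand side at all points.

**Lemma 2.2.** *Let $G$ be a random vector in $\mathbb R^N$ with $\max_jE[G_j^2]\le v$, where $v>0$. There is a rational probability vector $\mu$ such that, for every $j$,*
$$\mu_j\ge\frac1{2N},\qquad E[G^*_\mu(j)^2]\le17v .$$

## 3 The minimax risk of monotone estimates

### 3.1 Increasing variance functions

**Theorem 3.1.** *In the model (2.1), (2.2) with $4\le q\le\infty$ and $\kappa>1$, we have for all $n\ge2$ and $N\ge1$*
$$R(\mathcal P)\asymp\frac1n,\qquad R_I(\mathcal P)\asymp\frac1n+\min\Big\{1,\frac{\lambda(N)}n\Big\}^{2-4/q}. \tag{3.1}$$
*The lower bounds remain valid if $m=0$ and the errors are symmetric and uncorrelated.*

**Remark 3.2.** Let $N$ depend on $n$. An increasing estimate can attain the unconstrained rate if and only if
$$\lambda(N)=O\big(n^{(q-4)/(2q-4)}\big),$$
where the exponent is $1/2$ for $q=\infty$. For $q=4$ this means that $N$ is bounded. For every $q>4$ it allows $N$ to be doubly exponential in a power of $n$. Moreover, $R_I(\mathcal P)\to0$ if and only if $\lambda(N)=o(n)$, even for bounded errors. The estimates constructed in the proof use $q$ and $\kappa$, and we make no claim about their computational cost.

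**Remark 3.3.** The loss is caused by not knowing the joint distribution of the errors. We have $|\hat s(x_j)-s(x_j)|\le G_j$, where $G_j=2|\hat s(x_j)/s(x_j)-1|$, and the law of $G$ depends neither on $m$ nor on $s$. If the error distribution is known, (2.6) and Lemma 2.2 therefore give an increasing estimate with risk at most $C/n$, for all $N$ and all $q\ge4$.

**Remark 3.4.** For $q>4$ the bound (3.1) is attained neither by rearranging $\hat s$ nor by its unweighted isotonic regression. Take $s=1$, let the errors be random signs, fix $N\ge4$ and let $n\to\infty$.

The rearranged estimate at $x_1$ is $\min_j\hat s(x_j)$. If the signs are independent, the central limit theorem and Fatou's lemma show that the limit inferior of $n$ times its mean squared error is at least $c\log N$.

Now let the signs be constant on the blocks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ and independent between blocks. The isotonic regression at $x_1$ is at most the minimum over $r$ of the averages of $\hat s(x_1),\dots,\hat s(x_{2^r})$. The Gaussian limits of these averages have pairwise $L^2$-distances bounded away from zero. Sudakov's inequality then gives the corresponding lower bound $c\log\log N$.

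### 3.2 Smooth variance functions and the role of the slope

For $0\le a\le1/2$, let $\mathcal P_a$ consist of the distributions in $\mathcal P$ for which $s$ is twice continuously differentiable, with $|s''|\le1$ and $s'\ge a$. Define
$$N_*=\min\{N,n^{1/4}\},\qquad M=1+\frac{N_*}{1+a\sqrt n}. \tag{3.2}$$

**Theorem 3.5.** *In the model (2.1), (2.2) with $\kappa>1$, we have for all $n\ge2$, $N\ge1$ and $0\le a\le1/2$*
$$R(\mathcal P_a)\asymp\frac1n,\qquad R_I(\mathcal P_a)\asymp\begin{cases}\lambda(M)/n&\text{if } q=4,\\[2pt] 1/n&\text{if }4<q\le\infty.\end{cases}$$
*The lower bounds remain valid if $m=0$ and the errors are symmetric and uncorrelated.*

**Remark 3.6.** Let $q=4$ and $N\ge n^{1/4}$. If $a=O(n^{-b})$ for some $b>1/4$, then $R_I(\mathcal P_a)$ is of order $(\log\log n)/n$. By Proposition 4.1 below, the lower bound also holds in probability. Hence no increasing estimate $\tilde s$ satisfies $\tilde s(x_j)-\hat s(x_j)=O_p(n^{-1/2})$ uniformly in $j$ and $P\in\mathcal P_a$.

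The rate $1/n$ is attainable if and only if $\liminf an^{1/4}>0$. This is the uniform counterpart, in our model, of the condition $s'(t)>0$ of Dette and Pilz (2004). At the end of Section 5.3 we show that whenever $M$ is bounded, the rate $1/n$ is attained by rearranging a suitable preliminary estimate. For $q=4$, rearrangement thus attains the unconstrained rate whenever any monotone estimate does.

## 4 An example: a variance function with erased digits

The variance function in our example has one small step. A few of the curves reveal the binary digits of its location, with some digits erased. This suffices to compare the location with any given point, because only the first differing digit matters. An increasing estimate, however, has to commit itself to one location, and for this it needs every digit.

Let $L\ge2$, $K=2^L$ and $0\le a\le1/2$. Let $z_0<\dots<z_K$ be design points with equal spacing $w$, and put
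$$c_0=\min\Big\{\frac14,\frac{\kappa^2-1}3\Big\},\qquad \rho=\min\Big\{1,\frac{\log_3L}{2n}\Big\},\qquad A=c_0\rho^{1-1/p}. \tag{4.1}$$
For $t\in\{0,\dots,K-1\}$, denote its binary digits by $t_1,\dots,t_L$, the most significant first. The unknown parameter is $\omega\in\{0,\dots,K-1\}$.

One curve is generated from the following independent variables: $\alpha\sim\mathrm{Bernoulli}(\rho)$, $\beta_1,\dots,\beta_L\sim\mathrm{Bernoulli}(2/3)$, and symmetric signs $\xi_1,\dots,\xi_N$. For $0\le t<K$ define
$$U_l(t)=1-\tfrac32\beta_lI\{\omega_l\ne t_l\},\qquad Z(t)=\sum_{l:\,t_l=1}\big(1-U_l(t)\big)\prod_{i<l}U_i(t),$$
and let $Z(K)=1$. Note that $Z(0)=0$. For fixed $t$ the variables $U_l(t)$ are independent with means $I\{\omega_l=t_l\}$. Therefore
$$E[Z(t)]=I\{\omega<t\},\qquad t=0,\dots,K. \tag{4.2}$$
Only indices with $U_l(t)\ne1$ contribute to the sum. The $r$th such index contributes either $0$ or $\frac32(-\frac12)^{r-1}$. Summing the positive and the negative terms separately gives $-1\le Z(t)\le2$.

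Let $\varphi(u)=10u^3-15u^4+6u^5$ on $[0,1]$, continued by $0$ to the left and by $1$ to the right. This function is increasing and twice continuously differentiable, with $|\varphi''|\le6$. The interpolant
$$\tilde Z(x)=\sum_{t=0}^{K-1}\big(Z(t+1)-Z(t)\big)\varphi\Big(\frac{x-z_t}w\Big)$$
is everywhere a convex combination of values of $Z$, so it lies in $[-1,2]$. The curve is
$$Y_j=\xi_j\Big\{1+ax_j+\frac A\rho\,\alpha\,\big(1+\tilde Z(x_j)\big)\Big\}^{1/2}. \tag{4.3}$$
Its coordinates are symmetric and uncorrelated. By (4.2), its variance function is
$$s_\omega(x)=1+ax+A+A\varphi\Big(\frac{x-z_\omega}w\Big)\in[1,2]. \tag{4.4}$$
Furthermore,
$$\|\varepsilon_j\|_q^2=\frac{\|Y_j^2\|_p}{s_\omega(x_j)}\le1+3A\rho^{1/p-1}=1+3c_0\le\kappa^2.$$
The law $P_\omega$ of $n$ independent curves (4.3) thus belongs to $\mathcal P$. If $w^2\ge6A$, it belongs to $\mathcal P_a$.

**Proposition 4.1.** *Assume $aKw\le A/2$. For every increasing estimate $\tilde s$ there are $\omega$ and a design point $x$ such that*
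$$P_\omega\big(|\tilde s(x)-s_\omega(x)|\ge A/4\big)\ge1/16 .$$

*Proof.* Generate the samples for all $\omega$ from the same variables $\alpha_k,\beta_{kl},\xi_{kj}$, $k=1,\dots,n$. Call digit $l$ hidden if $\alpha_k\beta_{kl}=0$ for all $k$. Let $\mathcal E$ be the event that some digit is hidden.

By Markov's inequality, $\sum_k\alpha_k\le\log_3L$ with probability at least $1/2$. Given such values of the $\alpha_k$, the digits are hidden independently, each with probability $3^{-\sum_k\alpha_k}\ge1/L$. Hence $P(\mathcal E)\ge(1-e^{-1})/2\ge1/4$.

On $\mathcal E$, divide the values of $\omega$ into pairs by flipping the first hidden digit. The two members $\omega<\omega'$ of a pair produce the same data, and so the same estimate. Since $\omega+1\le\omega'$, we have
$$\tilde s(z_{\omega+1})\le\tilde s(z_{\omega'}),\qquad\text{whereas}\qquad s_\omega(z_{\omega+1})-s_{\omega'}(z_{\omega'})\ge A-aKw\ge A/2 .$$
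One of the two corresponding errors is therefore at least $A/4$ in absolute value.

Now consider the $2K$ events that the estimate computed under $\omega$ has absolute error at least $A/4$ at $z_t$, where $t\in\{\omega,\omega+1\}$. On $\mathcal E$ at least $K/2$ of them occur. One of them consequently has probability at least $P(\mathcal E)/4$. □

## 5 Proofs

### 5.1 Proof of Lemmas 2.1 and 2.2

For Lemma 2.1, it is clear from (2.5) that $T(y)$ is increasing and that $T_i(y)\ge\min_{j\in\mathcal R(i)}y_j$. For $i'\le i$, let $j^*$ be the element of $[i',i]$ divisible by the highest power of two. If $j\in[i',i]$ and $2^r$ divides $j$, then $2^r$ also divides $j^*$. Thus neither the upward path from $i'$ nor the downward path from $i$ can jump over $j^*$, and $j^*\in\mathcal R(i')\cap\mathcal L(i)$. It follows that
$$\min_{j\in\mathcal R(i)}y_j\le T_i(y)\le\max_{j\in\mathcal L(i)}y_j .$$
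Subtracting $\theta_i$ and using the monotonicity of $\theta$ proves the lemma.

For Lemma 2.2 we first recall the proof of the Hardy–Littlewood maximal inequality with weights. Let $g^+(j)=\max_{v\ge j}\mathrm{Av}_{[j,v]}(|g|)$ and $t>0$. Take the smallest $j$ with $g^+(j)>t$, and then the smallest $v$ with $\mathrm{Av}_{[j,v]}(|g|)>t$. By minimality, every final segment of $[j,v]$ also has average greater than $t$, so $[j,v]\subset\{g^+>t\}$. Continuing from $v+1$ partitions $\{g^+>t\}$ into such intervals. Hence
$$t\,\mu\{g^+>t\}\le\sum_{j:\,g^+(j)>t}\mu_j|g_j|.$$
Integration over $t$ and the Cauchy–Schwarz inequality give $\sum_j\mu_jg^+(j)^2\le4\sum_j\mu_jg_j^2$. The same holds for intervals extending to the left, and therefore
$$\sum_j\mu_j\,g^*_\mu(j)^2\le8\sum_j\mu_jg_j^2 . \tag{5.1}$$

For $\pi$ in the probability simplex, put $\mu_j=\pi_j/2+1/(2N)$ and $F_j(\pi)=E[G^*_\mu(j)^2]$. The map $F$ is continuous by dominated convergence. By Brouwer's theorem, some $\pi$ equals the Euclidean projection of $\pi+F(\pi)$ onto the simplex. For this $\pi$ we have $\langle F(\pi),\pi'-\pi\rangle\le0$ for every probability vector $\pi'$. Taking unit vectors for $\pi'$ and using (5.1), we obtain
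$$F_j(\pi)\le\sum_i\pi_iF_i(\pi)\le2\sum_i\mu_iF_i(\pi)\le16v$$
for all $j$. A rational approximation of $\pi$ completes the proof. □

### 5.2 Proof of Theorem 3.1

We prove the lower bounds first, and then the upper bound for $q=4$. For $q>4$ we treat designs of moderate size, and afterwards reduce an arbitrary design to that case.

**Step 1: lower bounds.** Let $Y_{kj}=\xi_{kj}(1+ax_j+c_0\alpha_k)^{1/2}$, with independent signs $\xi_{kj}$ and independent Bernoulli variables $\alpha_k$. Let the success probability be either $1/2$ or $1/2+1/(4\sqrt n)$. Both distributions belong to $\mathcal P_a$. Their variance functions differ by $c_0/(4\sqrt n)$, and the Kullback–Leibler divergence of the second from the first is at most $1/4$. Le Cam's two point method [see Tsybakov (2009), Chapter 2], together with (2.4), gives
$$R(\mathcal P)\asymp R(\mathcal P_a)\asymp1/n . \tag{5.2}$$
This also proves the lower bound for $R_I(\mathcal P)$ if $N\le4$.

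For $N\ge5$, apply Proposition 4.1 with $a=0$, $w=1/N$ and $L=\lfloor\log_2(N-1)\rfloor$. Since $\log_3L\asymp\lambda(N)$,
$$R_I(\mathcal P)\ge A^2/256\ge c\min\{1,\lambda(N)/n\}^{2-2/p}.$$

**Step 2: a reduction, and the case $q=4$.** For the upper bounds we may assume that $n$ is large, because a constant estimate has risk at most $1$. The vectors $W_k=(\Delta_{kj}^2/(4\kappa^2))_{j\le N}$ are independent copies of a vector $W$ satisfying
$$W_j\ge0,\qquad\|W_j\|_p\le1,\qquad0\le\theta_1\le\dots\le\theta_N\le1,\quad\text{where }\theta_j=E[W_j]. \tag{5.3}$$
It suffices to estimate $\theta$. We split these vectors into three samples of size $\lfloor n/6\rfloor$. Replacing $n$ by this number changes the asserted bounds only by constant factors, so we write $n$ for the size of each sample.

For $B>0$ let $V=\min\{W,B\}$, taken coordinatewise. For $p<\infty$,
$$0\le\theta_j-E[V_j]\le B^{1-p},\qquad E[V_j^2]\le1 . \tag{5.4}$$
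We also use the following consequence of Bernstein's inequality and a union bound [see Boucheron, Lugosi and Massart (2013), Chapter 2]. Let $\bar X$ be the mean of $n$ independent copies of a vector $X\in\mathbb R^d$ with $|X_l|\le B$ and $\mathrm{Var}(X_l)\le v$ for all $l$. Then
$$\Big\|\max_{l\le d}|\bar X_l-E[X_l]|\Big\|_4\le C\Big(\sqrt{\frac{v\log(2d)}n}+\frac{B\log(2d)}n\Big). \tag{5.5}$$

Now let $p=2$, $\lambda=\lambda(N)$ and $B=\sqrt{n/\lambda}$, and consider the estimate $T(\bar V)$. The maximum in Lemma 2.1 involves $d\le2+2\log_2N$ indices, so $\log(2d)\le C\lambda$. By (5.4) and (5.5), the pointwise risk is at most $C\lambda/n$. If $\lambda>n$ we use a constant estimate instead. This proves the theorem for $q=4$.

**Step 3: designs of moderate size.**

**Lemma 5.1.** *Assume (5.3) with $p>2$, and let $\log N\le C_0n^{1-\sigma}$ for some $\sigma\in(0,1)$. From two independent samples of size $n\ge2$ one can construct an increasing estimate $\tilde\theta\in[0,1]^N$ with*
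$$\max_jE[(\tilde\theta_j-\theta_j)^2]\le C/n.$$
*Here and in the proof, constants depend only on $p$, $\sigma$ and $C_0$.*

*Proof.* We may assume $p<\infty$. Put
$$B=n^{1/(2p-2)},\qquad b=\min\{B,n^{\sigma/8}\},\qquad V=\min\{W,B\},\qquad U=\min\{W,b\}.$$
Let $\Sigma=E[VV^T]$, and let $\hat\Sigma$ be the average of $UU^T$ over the first sample. We have $\|V_j-U_j\|_2\le b^{1-p/2}$, so the entries of $\Sigma-E[\hat\Sigma]$ are at most $2b^{1-p/2}$ in absolute value. Applying (5.5) to the $N^2$ products $U_iU_j\le b^2$, we find that $D_1=\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|$ satisfies
$$E[D_1]\le2b^{1-p/2}+Cb^2n^{-\sigma/2}\le Cn^{-c}. \tag{5.6}$$

Given the first sample, let $G\sim\mathcal N(0,\hat\Sigma)$. Choose $\mu$ by Lemma 2.2 with $v=1+\max_j\hat\Sigma_{jj}\le2+D_1$. Taking the first admissible rational vector in a fixed enumeration makes this choice measurable. Our estimate is $T^\mu(\bar V)$, clipped to $[0,1]$, where $\bar V$ is the mean of the truncated second sample $V^{(1)},\dots,V^{(n)}$.

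Fix $j$. Group the intervals with left endpoint $j$ according to the value of
$$\big\lfloor\log(1/\mu(Q))\big/\log(1+1/n)\big\rfloor,$$
and keep one interval from each group. Do the same for the intervals with right endpoint $j$. Since $\mu(Q)\ge1/(2N)$, the resulting family $\mathcal Q'$ has $d\le Cn^2$ members.

Two intervals in the same group are nested, and their masses have ratio at most $1+1/n$. The two averages of a vector bounded by $B$ therefore differ by at most $2B/n\le2n^{-1/2}$. By (2.6) and (5.4),
$$\sqrt n\,|\tilde\theta_j-\theta_j|\le3+\max_{Q\in\mathcal Q'}\Big|\frac1{\sqrt n}\sum_{k=1}^n\big(X_{kQ}-E'[X_{kQ}]\big)\Big|, \tag{5.7}$$
where $X_{kQ}=\mathrm{Av}_Q(V^{(k)})$ and $E'$ denotes expectation given the first sample.

Let $g_1,\dots,g_n$ be independent standard normal variables, and put $\zeta_Q=n^{-1/2}\sum_kg_kX_{kQ}$. By symmetrization and the comparison of Rademacher with Gaussian averages [see Ledoux and Talagrand (1991), Lemmas 6.3 and 4.5], the conditional second moment of the maximum in (5.7) is at most $2\pi E'[\max_Q\zeta_Q^2]$. Define
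$$D_2=\max_{Q,\tilde Q\in\mathcal Q'}\Big|\frac1n\sum_kX_{kQ}X_{k\tilde Q}-E'[X_{1Q}X_{1\tilde Q}]\Big|.$$
The products are bounded by $B^2$ and have variance at most $B^2$. Since $B^2=n^{1/(p-1)}$ and $p>2$, inequality (5.5) gives
$$E'[D_2]\le C\Big(B\sqrt{\frac{\log n}n}+\frac{B^2\log n}n\Big)\le Cn^{-c}. \tag{5.8}$$

Given both samples, $(\zeta_Q)$ and $(\mathrm{Av}_Q(G))$ are centred Gaussian vectors whose covariances differ entrywise by at most $D_1+D_2$. Chatterjee (2005) proved that centred Gaussian vectors $X,X'\in\mathbb R^r$ satisfy
$$\big|E\max_iX_i-E\max_iX_i'\big|^2\le\log r\cdot\max_{i,l}\big|E(X_i-X_l)^2-E(X_i'-X_l')^2\big|.$$
We apply this to our two vectors, each augmented by its negative. By the Gaussian Poincaré inequality, the conditional variance of $\max_Q|\zeta_Q|$ is at most the largest conditional variance of a single $\zeta_Q$, and hence at most $1+D_2$. Together with the choice of $\mu$, this yields
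$$E\big[\max_Q\zeta_Q^2\,\big|\,\text{both samples}\big]\le1+D_2+34(2+D_1)+8(D_1+D_2)\log(2d).$$
By (5.6) and (5.8), the right-hand side has bounded expectation. The lemma now follows from (5.7). □

**Step 4: screening the design.** For $2<p\le\infty$ let $\tau=(p-2)/(2p-2)$, with $\tau=1/2$ if $p=\infty$. Define
$$\ell=\max\{\lambda(N),n^\tau\},\qquad\delta=(\ell/n)^{1-1/p},\qquad S=\lceil2/\tau\rceil,\qquad\gamma=192S\delta .$$
Then $\delta^2=\max\{n^{-1},(\lambda(N)/n)^{2-2/p}\}$. If $\gamma>1$, a constant estimate attains the bound (3.1). We may therefore assume $\gamma\le1$, and also $n\ge S$.

**Lemma 5.2.** *Under these assumptions and (5.3), one sample of size $n$ yields a set $J\subset\{1,\dots,N\}$ with $\log|J|\le Cn^{1-\tau/2}$ and the following property. For each $i$, with probability at least $1-2/n$, the set $J$ meets both*
$$\mathcal I^-=\{j\le i:\theta_j\ge\theta_i-\gamma\}\qquad\text{and}\qquad\mathcal I^+=\{j\ge i:\theta_j\le\theta_i+\gamma\}.$$

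*Proof.* Let $B=(n/\ell)^{1/p}\ge1$ and $V=\min\{W,B\}$. By (5.4),
$$0\le\theta_j-E[V_j]\le\delta\le\gamma/4.$$
This also holds for $p=\infty$, where $V=W$.

We update a positive probability vector $\nu$, starting from the uniform one and using one new observation $V$ at each step. Given $\nu$, put $u_0=0$ and $u_j=\nu_1+\dots+\nu_j$, and assign the cell $[u_{j-1},u_j)$ to the index $j$. For $y\in\mathbb R^N$ set $y_0=-1$, $y_{N+1}=2$ and
$$H_y(x)=\sum_{j=0}^N(y_{j+1}-y_j)\log\frac1{|x-u_j|},\qquad 0<x<1. \tag{5.9}$$
With $\eta=1/(48B)$, the updated vector is
$$\nu_j'=\int_{u_{j-1}}^{u_j}e^{\eta H_V(x)}dx\Big/\int_0^1e^{\eta H_V(x)}dx . \tag{5.10}$$
We show that this update moves mass towards every stretch on which $\theta$ rises by $\gamma$.

We begin with the denominator of (5.10). Identify $y$ with the step function equal to $y_j$ on the $j$th cell, and let
$$\mathcal Hy(x)=\mathrm{p.v.}\int_0^1\frac{y(t)}{t-x}\,dt.$$
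Summation by parts gives
$$H_y(x)=\mathcal Hy(x)+\log\frac1x+2\log\frac1{1-x}. \tag{5.11}$$
By the theorem of M. Riesz with the constant of Pichorides (1972), the norm of $\mathcal H$ on $L^r[0,1]$ is at most $\pi\cot(\pi/(2r))\le2r$ for $r\ge2$. If $|g|\le1$, it follows that $\int_0^1|\mathcal Hg|^r\le(4r)^r$ for all integers $r\ge1$. Hence
$$\int_0^1e^{|\mathcal Hg|/24}\le\sum_{r\ge0}(e/6)^r\le2 .$$
Taking $g=V/B$ and using (5.11) and the Cauchy–Schwarz inequality, we obtain
$$\int_0^1e^{\eta H_V}\le\sqrt2\,\Big(\int_0^1x^{-1/24}(1-x)^{-1/12}dx\Big)^{1/2}\le2 . \tag{5.12}$$

Let $\mathcal I$ be one of the sets $\mathcal I^\pm$, and let $I=[u,v)$ be the union of its cells. Put $\Phi=\log(1/\nu(\mathcal I))=\log(1/|I|)$, and let $\Phi'$ be its value after the update. Jensen's inequality and (5.12) give
$$\Phi'\le\Phi-\frac\eta{|I|}\int_IH_V(x)\,dx+\log2 . \tag{5.13}$$

Given the previous observations, the expectation of $H_V$ is $H_\theta-\mathcal Hf$, where $f=\theta-E[V]$. For $y=\theta$, all terms in (5.9) are nonnegative. The increments $\theta_{j+1}-\theta_j$ with $u_j\in[u,v]$ sum to at least $\gamma$. This follows from the definition of $\mathcal I^\pm$, and at the ends of the design from $\theta_0=-1$, $\theta_{N+1}=2$ and $\gamma\le1$. Since $|x-u_j|\le|I|$ for these $j$ and all $x\in I$, we have
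$$H_\theta(x)\ge\gamma\Phi,\qquad x\in I. \tag{5.14}$$

For the truncation bias, the antisymmetry of $\mathcal H$ yields
$$\Big|\int_I\mathcal Hf\Big|\le\delta\int_0^1\Big|\log\frac{|t-u|}{|t-v|}\Big|\,dt\le\delta|I|(4+2\Phi). \tag{5.15}$$
For the last inequality, note that the integral over $I$ equals $2|I|\log2$. The integral on either side of $I$ is at most
$$\int_0^{1-|I|}\log\Big(1+\frac{|I|}r\Big)dr=|I|\Phi-(1-|I|)\log(1-|I|)\le|I|(\Phi+1).$$

Combining (5.13)–(5.15) with $\delta\le\gamma/4$ and $B/\delta=n/\ell$, we obtain
$$E[\Phi'\mid\text{previous observations}]\le\Phi-\eta\Big(\frac{\gamma\Phi}2-\gamma\Big)+\log2\le\Big(1-\frac{2S\ell}n\Big)\Phi+1,$$
where $2S\ell/n=\eta\gamma/2<1$. Initially $\Phi\le\log N$. After $\lfloor n/S\rfloor\ge n/(2S)$ updates we therefore have
$$E[\Phi]\le e^{-\ell}\log N+\frac n{2S\ell}\le2n^{1-\tau}.$$
Let $\Gamma=\lceil\exp(2n^{1-\tau/2})\rceil$. By Markov's inequality, $|I|\ge1/\Gamma$ with probability at least $1-n^{-\tau/2}$. In that case $I$ contains one of the points $0,1/\Gamma,\dots,(\Gamma-1)/\Gamma$.

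Run this procedure on $S$ disjoint subsamples. Let $J$ consist of the indices whose final cell, in at least one run, contains one of these points. The construction does not depend on $i$ or $\theta$, and $|J|\le S\Gamma$. The probability that $J$ misses $\mathcal I$ is at most $n^{-S\tau/2}\le1/n$. □

**Step 5: conclusion.** Construct $J$ from the first sample. Given $J$, apply Lemma 5.1 with $\sigma=\tau/2$ to the coordinates in $J$ of the other two samples. Extend the resulting estimate to all indices by
$$\tilde\theta_i=\max\{\tilde\theta_j:j\in J,\ j\le i\},\qquad\max\emptyset=0.$$
This is an increasing estimate with values in $[0,1]$.

Fix $i$. On the event in Lemma 5.2, choose $j^\pm\in J\cap\mathcal I^\pm$ as functions of the first sample. Then $\tilde\theta_{j^-}\le\tilde\theta_i\le\tilde\theta_{j^+}$, so that
$$|\tilde\theta_i-\theta_i|\le\gamma+\max_\pm|\tilde\theta_{j^\pm}-\theta_{j^\pm}|.$$
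Outside this event the error is at most $1$. Consequently
$$E[(\tilde\theta_i-\theta_i)^2]\le2\gamma^2+C/n\le C\delta^2,$$
which completes the proof of Theorem 3.1. □

### 5.3 Proof of Theorem 3.5

**Lower bounds.** In view of (5.2), only the case where $q=4$ and $M$ exceeds a large constant needs consideration. Put $\lambda=\lambda(M)$ and $L=\lfloor\frac12\log_2M\rfloor$. Then $K\le\sqrt M$. Since $M\le1+n^{1/4}$, definition (4.1) gives $A\asymp\sqrt{\lambda/n}$.

Let $w$ be the smallest positive multiple of $1/N$ with $w^2\ge6A$. Then $w\le C\lambda^{1/4}/N_*$, and (3.2) implies
$$Kw(1+a\sqrt n)\le C\lambda^{1/4}\frac{\sqrt M}{M-1}.$$
The right-hand side tends to zero as $M\to\infty$. For large $M$ we thus have $Kw\le1/2$ and $aKw\le A/2$. The points $z_t=1/N+tw$ are design points, and all $P_\omega$ belong to $\mathcal P_a$. Proposition 4.1 gives $R_I(\mathcal P_a)\ge A^2/256\ge c\lambda/n$.

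**Upper bounds.** We use the reduction of Step 2 and assume that $n$ is large. If $N\le n^{1/4}$, we keep the whole design. Otherwise we keep the indices $1,1+h,1+2h,\dots$ with $h=\lceil N/N_*\rceil$, and replace the last of them by $N$. The resulting subdesign has at most $N_*+1$ points, with gaps between $1/N_*$ and $4/N_*$.

Linear interpolation of an increasing estimate on the subdesign is increasing. Interpolation is needed only if $N_*=n^{1/4}$, and it then adds a bias of at most $2/N_*^2=2n^{-1/2}$. It therefore suffices to bound the risk on the subdesign, whose points we number consecutively.

For $q>4$ the assertion follows from Lemma 5.1. If $q=4$ and $a\sqrt n\le1$, there are at most $2M+1$ points, and the assertion follows from Step 2.

Finally, let $q=4$ and $a\sqrt n>1$. Then $a/N_*\ge1/(2M\sqrt n)$, and so
$$|\theta_j-\theta_i|\ge\frac{c\,|j-i|}{M\sqrt n}. \tag{5.16}$$
Put $\lambda=\lambda(M)$, $B=\sqrt{n/\lambda}$ and $e=\bar V-\theta$, and use the estimate $T(\bar V)$. Let $r_0=\lceil\log_2(M\lambda)\rceil$.

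In Lemma 2.1, at most $2r_0+1$ indices are reached within $r_0$ steps. By (5.4) and (5.5), they contribute at most $C\lambda/n$ to the risk. For the other indices we use
$$(|e_j|-g)_+^2\le e_j^4/g^2\quad(g>0),\qquad E[e_j^4]\le C\lambda^2/n^2, \tag{5.17}$$
where the second inequality also follows from (5.4) and (5.5). An index reached after $r$ steps has distance at least $2^r-1$ from $i$. By (5.16), these indices contribute at most
$$C\,\frac{\lambda^2}{n^2}\sum_{r>r_0}\frac{M^2n}{4^r}\le\frac Cn .$$
This proves Theorem 3.5. □

To verify the statement on rearrangement in Remark 3.6, let $q=4$ and replace $T(\bar V)$ by the increasing rearrangement of $\bar V$ on the subdesign. Its $i$th entry lies between $\min_{j\ge i}\bar V_j$ and $\max_{j\le i}\bar V_j$. Its squared error is therefore at most $\sum_j(|e_j|-|\theta_j-\theta_i|)_+^2$. Suppose that $M$ is bounded. If $a\sqrt n\le1$, this sum has a bounded number of terms, each with expectation $O(1/n)$. Otherwise, (5.16) and (5.17) bound its expectation by $O(n^{-1})\big(1+\sum_{r\ge1}r^{-2}\big)=O(1/n)$.
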